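# Predictor augmentation attains the exact limit of order determination in smooth Gaussian index models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the dimension $p$ is comparable with the sample size $n$, some directions of a dimension reduction model may be impossible to detect. We find exactly how many can be detected. The predictor is centred, has an unknown covariance matrix, and consists of independent normal noise and a fixed number of indices, whose joint distribution with the response is fixed, smooth and unknown. For all but finitely many limits of $p/n$ in $(0,1)$, the detectable order is the rank of the largest maximizer of an explicit function of a small matrix. One predictor augmentation estimator, which knows neither the link nor the covariance, converges to this rank in every such model. Its probability of exceeding the true order is controlled in finite samples. No procedure can establish a larger order uniformly over covariance matrices. The estimator is not computationally efficient, but the finite-sample test underlying it needs only one run of a standard dimension reduction method.

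*Some key words:* Contiguity; Dimension reduction; Order determination; Phase transition; Predictor augmentation.

## 1. INTRODUCTION

Sufficient dimension reduction, independent component analysis and canonical correlation analysis all seek a few linear combinations of a predictor that carry its useful information. Their number, the order, must be inferred from the data. One would like to know how large a sample this requires, and whether one procedure can succeed whenever success is possible. Earlier work bearing on these questions is of three kinds.

The first constructs procedures: sequential tests (Li, 1991; Bura & Yang, 2011; Nordhausen et al., 2022), information criteria (Zhu et al., 2006) and the ladle estimator (Luo & Li, 2016). Luo & Li (2021) proposed appending artificial noise to the predictor and examining how much of it enters the estimated directions. Their theory requires a consistent estimator of a candidate matrix, which is typically unavailable when $p/n$ has a positive limit (Lin et al., 2018). Radojičić & Virta (2025) adapted the method to that regime for principal component analysis.

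The second finds the ratio $n/p$ at which directions can be estimated better than by chance (Aubin et al., 2018; Barbier et al., 2019; Mondelli & Montanari, 2019; Maillard et al., 2020; Troiani et al., 2024; Krzakala et al., 2026). There the order, the link and the distribution of the design are taken as known.

The third proves that detection is impossible, by showing that a model is contiguous to pure noise (Onatski et al., 2013; El Alaoui et al., 2020). Mossel et al. (2024) showed that, in sparse block models, this happens whenever the model is below its threshold for estimation. Order determination is harder, because the null hypothesis itself contains directions, and these are only partly recoverable. One can reveal them, as in the computational lower bounds of Latourelle-Vigeant & Misiakiewicz (2026), but this can make the remaining directions easier to find. Skeja et al. (2026) obtained sharp thresholds between pairs of other planted models, for low-degree tests.

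We solve the problem for smooth index models with normal noise and unknown covariance, when $p/n\to1-\kappa\in(0,1)$. Let $\xi$ be the vector of standardized indices, $Y$ the response, $N$ an independent standard normal vector, and $\mathcal I$ mutual information. Except at finitely many $\kappa$, the detectable order is the rank of the largest positive semidefinite matrix $R$ maximizing

$$\Phi_\kappa(R)=\frac\kappa2\log\det(I+R/\kappa)-J(R),\qquad J(R)=\mathcal I(\xi;\,R^{1/2}\xi+N\mid Y).\tag{1}$$

Predictor augmentation attains this order without knowledge of the model. The same rank counts the directions that can be estimated better than by chance. Thus the principle of Luo & Li (2021), that the order can be read from estimated directions, loses nothing at the level of thresholds.

Formulae resembling (1) are known for linear regression with random design (Reeves & Pfister, 2019). Our derivation uses interpolation (Guerra, 2003) and the scheme of Aizenman et al. (2003), as combined for inference problems by Lelarge & Miolane (2019). The main new step is a proof of contiguity to a null model whose own directions are unknown. All proofs are in the Appendix.

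## 2. THE IDEA OF EXACT AUGMENTATION

We observe $n$ independent copies of $(Y,X)$, where $Y$ is a vector of fixed dimension, constant in unsupervised problems, and

$$X=A\begin{pmatrix}\xi\\ \eta\end{pmatrix},\qquad (Y,\xi)\sim\nu,\qquad \eta\sim N(0,I_{p-d}),\qquad \eta\perp\!\!\!\perp(Y,\xi).\tag{2}$$

The invertible matrix $A$ and the distribution $\nu$ are unknown, $E\xi=0$ and $\operatorname{var}(\xi)=I_d$. The order is the smallest $d$ for which (2) holds.

*Example 1.* In sufficient dimension reduction with a centred normal predictor, (2) holds with $d$ the dimension of the central subspace.

*Example 2.* In independent component analysis, $\xi$ collects the non-normal sources.

*Example 3.* For centred, jointly normal $(Y,X)$, the order is the number of nonzero canonical correlations.

Principal component analysis is not an example, since its order changes under linear transformations.

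Let $y$ be the sample of responses, $\Xi$ the unobserved $n\times d$ matrix of indices, and $\mathcal C\subset\mathbb R^n$ the column space of the data matrix. Given $(y,\Xi)$, the space $\mathcal C$ is uniform among the $p$-dimensional spaces containing the columns of $\Xi$, whatever $A$ is. Append $r\le n-p$ independent standard normal predictors, and let $\mathcal C^*$ be the new column space.

An *invariant method* is a rule, possibly randomized, that maps the responses and a column space to a $k$-dimensional subspace of that column space. For sliced inverse regression, directional regression or fourth order blind identification, the output is the span of the first $k$ vectors of fitted scores. Any other algorithm becomes invariant if it receives a uniformly random orthonormal basis of the column space as its data matrix.

Apply such a method to $(y,\mathcal C^*)$, with $k<p$, and call the output $\mathcal F$. The data impose $n-p$ linear constraints on $\Xi$. Augmentation hides $r$ of them from the method, and we use those to validate its answer. Put

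$$T_k=\max_{x\in\mathcal F,\,|x|=1}\operatorname{dist}(x,\mathcal C)^2,\qquad P_k=G_k(T_k),$$

where $G_k$ is the distribution function of $\mathrm{Beta}\{r/2,(p-k+1)/2\}$. Define $\theta\in[0,\pi/2]$ by

$$\sin\theta=\max_{x\in\mathcal F,\,|x|=1}\operatorname{dist}(x,\operatorname{span}\Xi).$$

Thus $\cos\theta$ is the smallest uncentred sample canonical correlation of the fitted indices with the true ones, and is zero if $k>d$.

THEOREM 1. *Under (2), the following hold for every invariant method.*

*(i) For all $n\ge p+r$ and $\gamma\in(0,1)$, $\operatorname{pr}(P_k<\gamma\sin^r\theta)\le\gamma$. In particular, $P_k$ is a valid p-value for the hypothesis that the order is less than $k$.*

*(ii) If $k$, $d$ and $c>0$ are fixed, $r\to\infty$ and $r\le p$, then*
$$\operatorname{pr}\{\cos\theta\ge c,\ P_k>2\exp(-rc^4/128)\}\to0.$$

Neither part requires consistency of the method or smoothness of $\nu$. The rotation argument behind the theorem is that of Luo & Li (2021, §3). A beta distribution for the augmented part of a principal component appears in Radojičić & Virta (2025).

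## 3. THE AVERAGED AUGMENTATION ESTIMATOR

By Theorem 1(ii), a method that finds $k$ directions yields an exponentially small p-value when $r$ is proportional to $n$. We can therefore afford to average over very many methods.

Enumerate as $\varphi_1,\varphi_2,\ldots$ all functions of $(y,\xi)$, with $\xi$ of any dimension, that are finite rational combinations of indicators of rational boxes. Let $d_j$ be the dimension of $\xi$ in $\varphi_j$. For a given number $d$ of columns, let $\pi_{\mathcal C}$ be the distribution of $\Theta\Omega^{1/2}$. Here $\Theta$ is a uniform orthonormal $d$-frame in $\mathcal C$, and $\Omega$ is an independent standard Wishart matrix with $n$ degrees of freedom.

One replication has three steps.

1. Draw $r$ uniformly from $1,\ldots,\min(p,n-p)$ and augment the predictor.
2. Draw $j$ with probability $2^{-j}$. Then draw an $n\times d_j$ matrix, with rows $\xi_i'$, from the density proportional to $\exp\sum_i\varphi_j(y_i,\xi'_i)$ relative to $\pi_{\mathcal C^*}$.
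3. Let $\mathcal F$ be the span of its first $k$ columns, and compute $P_k$.

If $d_j<k$ or $d_j>p$, take $\mathcal F$ uniformly at random instead. Average over replications by setting

$$E_k=E\left[\tfrac12\{\max(P_k,e^{-n})\}^{-1/2}\,\middle|\,y,\mathcal C\right],\qquad \hat d=\max\{k<p:\ E_1,\ldots,E_k\ge1/\gamma\},\tag{3}$$

with $\hat d=0$ if $E_1<1/\gamma$. Converting p-values to e-values and averaging them follows Vovk & Wang (2021); Ren & Barber (2024) averaged e-values to derandomize knockoffs. Theorem 1(i) gives $E(E_{d+1})\le1$, so Markov's inequality yields the following.

COROLLARY 1. *Under (2), $\operatorname{pr}(\hat d>d)\le\gamma$ for every $n>p$.*

## 4. THE DETECTABLE ORDER IN HIGH-DIMENSIONAL SETTINGS

We call $\nu$ *smooth* if $\xi$ has a conditional density $e^{\lambda(y,\xi)}$ given $Y=y$, with $\lambda$ three times continuously differentiable in $\xi$ and

$$|\nabla_\xi^j\lambda(y,\xi)|\le b(y)(1+|\xi|)^{c}\qquad(j=0,1,2,3),\tag{4}$$

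where $c$ is a constant and $b(Y)$ and $|\xi|$ have moments of all orders. This covers regressions with normal predictors and normal errors whose link and its first three derivatives are continuous and polynomially bounded. It also covers sources that are finite normal mixtures.

Write $\Sigma_R=\operatorname{var}(\xi\mid Y,R^{1/2}\xi+N)$, and let $\preceq$ denote the positive semidefinite order.

LEMMA 1. *Let $\nu$ be smooth and $\kappa\in(0,1)$.*

*(i) Among the maximizers of $\Phi_\kappa$ there is a largest, $R_\kappa$. It is nondecreasing in $\kappa$, and is the only maximizer for almost every $\kappa$.*

*(ii) Every maximizer $R$ satisfies, with $C=(I+R/\kappa)^{-1}$ and for all $\Delta\succeq0$,*
$$E\Sigma_R=C,\qquad \kappa E\operatorname{tr}\{(\Delta\Sigma_R)^2\}\le\operatorname{tr}\{(\Delta C)^2\}.\tag{5}$$

*(iii) If $u$ and $v$ are the coordinates of $\xi$ in the range and the null space of $R_\kappa$, then $E(v\mid Y,u)=0$.*

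Let $d_\kappa$ be the rank of $R_\kappa$, and let $\nu_U$ be the distribution of $(Y,u)$. The function $\kappa\mapsto d_\kappa$ has at most $d$ jumps.

THEOREM 2. *Assume (2) with a fixed smooth $\nu$. Let $n\to\infty$ and $p/n\to1-\kappa\in(0,1)$, where $\kappa$ is not a jump point of $d_\kappa$.*

*(i) With $\gamma=1/n$, the estimator (3) satisfies $\operatorname{pr}(\hat d=d_\kappa)\to1$, uniformly in $A$.*

*(ii) For any sequence of tests $\phi_n$, invariant or not,*
$$\sup_AE_{\nu_U,A}(\phi_n)\to0\quad\text{implies}\quad\inf_AE_{\nu,A}(\phi_n)\to0 .$$

*(iii) If $d_\kappa\ge1$, some invariant method with $k=d_\kappa$, applied to the original data, has $\operatorname{pr}(\cos\theta\ge c)\to1$ for a constant $c>0$. Every invariant method with $k=d_\kappa+1$ has $\cos\theta\to0$ in probability.*

Let $d$ be the order. If $d_\kappa=d$, then $\hat d$ is consistent. If $d_\kappa<d$, no estimator is consistent uniformly in $A$ at both $\nu$ and $\nu_U$, even one designed for these two distributions. Hence ignorance of the link does not move the threshold. The proof of (ii) uses only covariance matrices with condition number at most $1/\kappa$.

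By Lemma 1(iii), $d_\kappa=d$ for every $\kappa$ if $\operatorname{var}\{E(\xi\mid Y)\}$ is nonsingular. The next example is a case where this matrix vanishes.

*Example 4.* Model 6 of Luo & Li (2021) is $Y=\xi_1^2+\xi_2^2+\varepsilon$, with $\xi$ standard normal and $\varepsilon\sim N(0,1/4)$. By rotational symmetry $R_\kappa$ is a multiple of the identity, so $d_\kappa$ is $0$ or $2$. With $w=|\xi|^2/2$ we have $\Sigma_0=E(w\mid Y)I$, and
$$E\{E(w\mid Y)^2\}\ge1+\operatorname{cov}(w,Y)^2/\operatorname{var}(Y)=33/17.$$
Thus $R=0$ violates (5) if $\kappa>17/33$. The estimator $\hat d$ is therefore consistent whenever $n/p$ has a finite limit exceeding $33/16$.

Theorem 2 concerns statistical possibility. We do not claim that the threshold can be reached in polynomial time, and we make no statement at the jump points.

## APPENDIX

Throughout, $|\cdot|$ is the Frobenius norm, divergence means Kullback–Leibler divergence, and "with high probability" means with probability tending to one. Let $\nu_\perp$ be the product of the law of $Y$ and $N(0,I_d)$.

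### A1. Proof of Theorem 1

Given $(y,\Xi,\mathcal C^*,\mathcal F)$, the space $\mathcal C^*\ominus\mathcal C$ is a uniform $r$-dimensional subspace of $\mathcal C^*\ominus\operatorname{span}\Xi$. We use only this fact, so the proof allows $\mathcal F$ to depend on $\Xi$ as well.

For (i), we may assume $d\ge k-1$, by moving coordinates of $\eta$ into $\xi$. A unit vector attaining $\sin\theta$ has squared distance $\beta\sin^2\theta$ from $\mathcal C$, where $\beta\sim\mathrm{Beta}\{r/2,(p-d)/2\}$. Hence $\operatorname{pr}\{G_k(\beta)<\gamma\}\le\gamma$. Since $p-k+1\ge2$, a change of variable gives $G_k(sx)\ge s^{r/2}G_k(x)$ for $s\in[0,1]$. Thus $P_k\ge G_k(\beta)\sin^r\theta$.

For (ii), the squared operator norm of the random projection, restricted to a fixed space of dimension at most $k$, is at most $\{1+o_P(1)\}r/(p+r)$. So on $\{\cos\theta\ge c\}$, outside an event of vanishing probability, $T_k\le(1-c^2/2)r/r'$, where $r'=p+r-k+1$. The value of $G_k$ at this bound is at most
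$$\operatorname{pr}\{\chi^2_r\le(1-c^2/4)r\}+\operatorname{pr}\{\chi^2_{r'}\ge(1+c^2/4)r'\}\le2e^{-rc^4/128}.\qquad\square$$

### A2. Side observations and overlaps

Let $B$ be a random matrix with $d$ columns and $E|B|^4=O(1)$, and let $\mathcal O$ be observations. Write $\hat B=E(B\mid\mathcal O)$, $\langle\cdot\rangle$ for posterior averages, and $W$ for a posterior draw. Then $(W,\mathcal O)$ has the law of $(B,\mathcal O)$. The *overlap* $E(\hat B^{\mathsf T}\hat B)$ can only increase when observations are added.

A *side observation of strength* $\Lambda\succeq0$ is $D=B\Lambda^{1/2}+G$, with $G$ an independent standard normal matrix. Strengths of independent side observations add. The expected divergence of the law of $D$ given $\mathcal O$ from that of $G$ is $\frac12\operatorname{tr}(\Lambda EB^{\mathsf T}B)-\mathcal I(B;D\mid\mathcal O)$. Its gradient in $\Lambda$ is half the overlap given $(\mathcal O,D)$. Also $E\Sigma_R$ is continuous in $R$, and for $\Delta\succeq0$ and $s\downarrow0$,

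$$J(R+s\Delta)=J(R)+\frac s2\operatorname{tr}(\Delta E\Sigma_R)-\frac{s^2}4E\operatorname{tr}\{(\Delta\Sigma_R)^2\}+o(s^2).\tag{A1}$$

These are the standard derivative formulae for Gaussian channels (Guo et al., 2005; Payaró & Palomar, 2009).

Let $\mathcal O^\tau$ be $\mathcal O$ with an added side observation of strength $\tau pI$. A sequence of experiments is *saturated with limit* $q$ if its overlap tends to $q$ and
$$\lim_{\tau\downarrow0}\limsup_pE|E(B\mid\mathcal O^\tau)-\hat B|^2=0 .$$
By Helly's theorem, any subsequence has a further one along which the overlap of $\mathcal O^s$ converges to some $q(s)$ for all $s>0$. Along it, $\mathcal O^s$ is saturated at every continuity point of $q(\cdot)$.

Call a sequence *regular* if the following holds for each unit vector $c$ and $\tau>0$. The conditional log density given $\mathcal O$ of a side observation of strength $\tau pcc^{\mathsf T}$, relative to pure noise, is within $o_P(p)$ of a nonrandom sequence. The next lemma is a version of the known principle that weak side information makes overlaps concentrate (Barbier, 2021).

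LEMMA A1. *Consider a saturated sequence with limit $q$.*

*(i) If $\mathcal I(\mathcal T;B\mid\mathcal O)=o(p)$, then $E|E(B\mid\mathcal O,\mathcal T)-\hat B|^2\to0$.*

*(ii) If the sequence is regular, then $B^{\mathsf T}W$, $B^{\mathsf T}\hat B$ and $\hat B^{\mathsf T}\hat B$ tend to $q$ in probability.*

*Proof.* Let $\Pi$ be an orthogonal projection and let $D$ have strength $\tau p\Pi$. Then $\mathcal I(B;D\mid\mathcal O)\le\mathcal I(B;\mathcal T\mid\mathcal O)+\mathcal I(B;D\mid\mathcal O,\mathcal T)$. Each term involving $D$ is $p/2$ times the integral over $[0,\tau]$ of a decreasing mean squared error for $B\Pi$. Bounding the integrands by their endpoint values gives

$$E|E(B\Pi\mid\mathcal O,\mathcal T)|^2\le E|E(B\Pi\mid\mathcal O,D)|^2+\frac{2\,\mathcal I(\mathcal T;B\mid\mathcal O)}{\tau p}.\tag{A2}$$

Taking $\Pi=I$ proves (i).

Let $M$ be $W$ or $\hat B$. Apply (i) with $\mathcal T$ consisting of $M$ and the signs of the entries of $(B-\hat B)^{\mathsf T}M$, for which the information is bounded. This gives $E|(B-\hat B)^{\mathsf T}M|\to0$. By exchangeability of $B$ and $W$, the three matrices in (ii) differ by $o_P(1)$.

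Finally, observe $Bc$ continuously in white noise, with strength $sp$ at time $s$, and let $b_s$ be its posterior mean. By Itô's formula, the log density in the definition of regularity is $(p/2)\int_0^\tau|b_s|^2ds+O_P(p^{1/2})$. So $\tau^{-1}\int_0^\tau|b_s|^2ds$ concentrates. By saturation it approximates $|\hat Bc|^2$ in mean as $\tau\downarrow0$. Hence $|\hat Bc|^2\to c^{\mathsf T}qc$ in probability for each $c$. $\square$

### A3. A least favourable experiment

Fix $\kappa$ and put $\zeta=\kappa^{1/2}\xi$. In the *isotropic experiment*, $B$ is a uniform orthonormal $d$-frame in $\mathbb R^p$, and we observe $y_i$ and
$$z_i=B\zeta_i+(I-BB^{\mathsf T})N_i\qquad(i=1,\ldots,n),$$
with $N_i$ standard normal, together with a side observation $D$ of strength $\Lambda$. We always have $n=O(p)$ and $|\Lambda|=O(p)$. For $\Lambda=0$, this is a mixture over $A$ of the models (2).

Let $f=e^\ell$ be the density of $(Y,\zeta)$ relative to $\nu_\perp$, and let $g=\nabla_\zeta\ell$. The likelihood ratio against independent standard normal $z_i$ and $D$ is
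$$Z=\int e^{H(W)}dW,\qquad H(W)=\sum_i\ell(y_i,W^{\mathsf T}z_i)+\operatorname{tr}(D^{\mathsf T}W\Lambda^{1/2})-\tfrac12\operatorname{tr}\Lambda,$$
and the posterior density is $e^H/Z$. For a posterior draw, the pairs $(y_i,W^{\mathsf T}z_i)$ are independent copies of $(Y,\zeta)$. Together with (4), this supplies the moment bounds used below. We write $\varphi_i=\varphi(y_i,W^{\mathsf T}z_i)$ for any function $\varphi$.

The law of $Z$ given $B$ does not depend on $B$. By Jensen's inequality, adding observation $i$ changes $\log Z$ by an amount between the posterior means of $\ell_i$ before and after. Both have bounded second moments. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{var}(\log Z)=O(p)$, so the experiment is regular.

For $0\preceq q\preceq I$, let $\omega=q\zeta+(q-q^2)^{1/2}N$ and $\bar\varphi=E\{\varphi(Y,\zeta)\mid Y,\omega\}$. Let $\varphi_q(y,\omega)$ be the average of $\varphi(y,\cdot)$ under $N(\omega,I-q)$. Then $(Y,\omega)$ has density $f_q$ relative to independent $Y$ and $N(0,q)$, and $\bar\varphi=(\varphi f)_q/f_q$. Define
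$$K(q)=E\log f_q(Y,\omega)\in[0,E\ell],\qquad\Psi(q)=-\tfrac12\{\log\det(I-q)+\operatorname{tr}q\}.$$

For $q\prec I$, observing $\omega$ is equivalent to observing $R^{1/2}\xi+N$ with $R=\kappa q(I-q)^{-1}$. Hence $K(q)+J(R)$ is the expected divergence of $N(q\zeta,q-q^2)$ from $N(0,q)$, which is $\frac12\{(\kappa-1)\operatorname{tr}q-\log\det(I-q)\}$. Therefore

$$K(q)-(1-\kappa)\Psi(q)=\Phi_\kappa(R).\tag{A3}$$

LEMMA A2. *Suppose that the isotropic experiment is saturated with limit $q$.*

*(i) It remains so after boundedly many observations, or a bounded strength, are added.*

*(ii) One more observation increases $E\log Z$ by $K(q)+o(1)$.*

*(iii) There is a function $M$ of the observations with $M^{\mathsf T}M=q$ and $M-\hat B=o_P(1)$. Add two observations, labelled $1$ and $2$, and put $\omega_i=M^{\mathsf T}z_i$. Then $(y_i,\omega_i)_{i=1,2}$ converge in total variation to independent copies of $(Y,\omega)$. For $\varphi$ and $\chi$ with all moments, $\langle\varphi_1\chi_2\rangle=\bar\varphi(y_1,\omega_1)\bar\chi(y_2,\omega_2)+o_P(1)$.*

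*(iv) In the experiment enlarged as in (iii), for every polynomial $h$,*
$$n^{-1}\sum_i\varphi_i\,\chi(y_i,\zeta_i)\,h(\langle g_i\rangle)\to E\{\bar\varphi\,\bar\chi\,h(\bar g)\}\quad\text{in probability}.$$

*Proof.* One observation carries information at most $E\ell$ about $B$, so (i) follows from (A2) applied to $\mathcal O^\tau$. To obtain $M$, replace $(\hat B^{\mathsf T}\hat B)^{1/2}$ by $q^{1/2}$ in the polar decomposition of $\hat B$.

Let $E_\perp$ denote expectation when the two new $z_i$ are independent standard normal vectors. For any function $F$ of two pairs $(y,\zeta)$ that is integrable under $\nu_\perp\times\nu_\perp$, we claim that

$$E_\perp\left|\langle F(y_1,W^{\mathsf T}z_1,y_2,W^{\mathsf T}z_2)\rangle_{\rm old}-F_q(y_1,\omega_1,y_2,\omega_2)\right|\to0.\tag{A4}$$

For bounded continuous $F$, expand the square using two posterior draws $W$ and $W'$. Its conditional expectation is a bounded continuous function of the Gram matrix of $(W,W',M)$, and vanishes at the limit given by Lemma A1. Both averaging operations are $L^1$ contractions, so (A4) extends to integrable $F$.

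With $F=f\otimes f$, the first term in (A4) is the predictive density. This gives the convergence in total variation. Taking also $F=\varphi f\otimes\chi f$ and forming the ratio proves (iii). The one-observation log predictive density converges in law to $\log f_q$ and has bounded second moment, which proves (ii).

For (iv), use exchangeability of the observations and conditional independence of $B$ and $W$. By (iii) and uniform integrability, the first two moments of the average converge to the stated limit and its square. $\square$

### A4. The limiting divergence

LEMMA A3. *Let $\Theta$ be a random orthonormal $d$-frame in $\mathbb R^l$ with mean $\bar\Theta$, and let $e$ be a uniform unit vector orthogonal to $\Theta$. The divergence of the law of $e$ from the uniform law is at least $\Psi(\bar\Theta^{\mathsf T}\bar\Theta)-O(1/l)$.*

*Proof.* Multiply $e$ by an independent $\chi_{l-d}$ variable. The divergence of the product from $N(0,I)$ exceeds the required one by that of $\chi_{l-d}$ from $\chi_l$, which is $O(1/l)$. The product has covariance $I-E\Theta\Theta^{\mathsf T}$. Since normal laws maximize entropy, its divergence is at least $\Psi(E\Theta\Theta^{\mathsf T})\ge\Psi(\bar\Theta\bar\Theta^{\mathsf T})=\Psi(\bar\Theta^{\mathsf T}\bar\Theta)$. $\square$

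The *invariant experiment* has observations $(y,\mathcal C)$ and latent matrix $n^{-1/2}\Xi$. If $\mathcal C$ is uniform, a draw from $\pi_{\mathcal C}$ is a standard normal matrix. So the likelihood ratio against a uniform $\mathcal C$ independent of $y$ is
$$L=\int\prod_i\frac{d\nu}{d\nu_\perp}(y_i,\xi_i')\,\pi_{\mathcal C}(d\Xi').$$

LEMMA A4. *(i) In the isotropic experiment with $n/p\to\alpha\in(0,\infty)$ and $\Lambda=pt$, $t\succeq0$,*
$$\limsup p^{-1}E\log Z\le\max_q\{\alpha K(q)-\Psi(q)+\tfrac12\operatorname{tr}(tq)\}.$$

*(ii) If $p/n\to1-\kappa$ and $\Lambda=0$, then $n^{-1}\log Z$ and $n^{-1}\log L$ converge to $\max\Phi_\kappa$, in probability and in expectation.*

*Proof.* (i) Write $F(n,p,\Lambda)=E\log Z$. The experiment in dimension $p$ is equivalent to that in dimension $p+1$ with a uniform unit vector orthogonal to $B$ revealed. Hence the overlap decreases with dimension. By the chain rule, Lemma A3 and convexity of $\Psi$, the difference $F(n,p,\Lambda)-F(n,p+1,\Lambda)$ is at least $\Psi$ of the overlap in dimension $p+1$, minus $O(1/p)$.

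First let $\alpha=i/j$ be rational, let $p$ run through multiples of $j$, and take $n=\alpha p$. Put $t_s=t+sI$. Suppose that the experiment $(n,p+j,pt_s)$ is saturated with limit $q$ along a subsequence. Raise the dimension, then the sample size, then the strength. Lemma A2 gives, along that subsequence,
$$\limsup\,[F\{n+i,p+j,(p+j)t_s\}-F(n,p,pt_s)]\le iK(q)-j\Psi(q)+\tfrac j2\operatorname{tr}(t_sq).$$

The increments on the left are bounded above. By Helly's theorem and Fatou's lemma, their average over $s\in[\epsilon,2\epsilon]$ has upper limit at most $j$ times the claimed bound, plus $O(j\epsilon)$. Now sum over $p$. For general $(n,p)$, use that $F$ increases with $n$ and $\Lambda$ and decreases with $p$. Then let $\epsilon\downarrow0$ and let a rational ratio decrease to $\alpha$.

(ii) By (i), (A3) and data processing, $E\log L\le E\log Z\le n\max\Phi_\kappa+o(n)$.

For the converse, fix $R$. Let $F_j(t)$ be the divergence from pure noise, and $q_j(t)$ the overlap, of the invariant experiment with $\dim\mathcal C=n-j$ and side strength $nt$. Then
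$$F_0(R)=n\{\tfrac12\operatorname{tr}R-J(R)\},\qquad F_{n-p}(0)=E\log L,$$
and $F_j(t)$ increases with $j$.

Passing from $j$ to $j+1$ reveals a uniform unit vector in $\mathcal C$ orthogonal to $\Xi$. Apply Lemma A3 to $\Theta=\Xi(\Xi^{\mathsf T}\Xi)^{-1/2}$, for which $E|\Theta-n^{-1/2}\Xi|^2\to0$. Use also the inequality
$$\Psi(q)\ge\tfrac12\operatorname{tr}(R'q)-\Psi^*(R'),\qquad\Psi^*(R')=\tfrac12\{\operatorname{tr}R'-\log\det(I+R')\}.$$
For bounded $R'\succeq0$, uniformly in $j<n-p$ and $t$, we obtain
$$F_{j+1}(t)-F_j(t)\ge\tfrac12\operatorname{tr}\{R'q_j(t)\}-\Psi^*(R')-o(1).$$

Take $h=\lfloor n^{1/2}\rfloor$, $l=n-p-h$, $R'=nR/l$ and $t_j=(1-j/l)R$. For $0\le j<l$ and $0\le i<h$, the gradient formula gives
$$F_{i+j+1}(t_{j+1})-F_{i+j}(t_j)\ge-\Psi^*(R')-\tfrac12\operatorname{tr}[R'\{q_{i+j+1}(t_j)-q_{i+j}(t_j)\}]-o(1).$$
Sum over $j$ and average over $i$. The trace terms telescope in $i$ and contribute $O(n/h)$. Hence
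$$E\log L\ge F_0(R)-l\Psi^*(R')-o(n)=n\Phi_\kappa(R)-o(n).$$

Both expectations therefore converge, and $\log Z$ concentrates. Finally, $\log(Z/L)$ has mean $o(n)$ and $E(L/Z)=1$, so $\log(Z/L)=o_P(n)$. $\square$

### A5. Proof of Lemma 1

The difference $\frac12\log\det(I+R)-J(R)$ is the divergence between the laws of $(Y,R^{1/2}\xi+N)$ under $\nu$ and $\nu_\perp$. It is bounded in $R$. Since $\kappa<1$, $\Phi_\kappa(R)\to-\infty$ as $|R|\to\infty$, and the maximizers form a nonempty compact set.

At a maximizer, (A1) gives $C-E\Sigma_R\preceq0$. The diagonal block of this matrix on the range of $R$ vanishes, because $R$ can be perturbed there in both directions. Its diagonal block on the null space is positive semidefinite, because $E\Sigma_R\preceq I$. So the matrix is zero, and the second-order term of (A1) completes (ii).

In particular $E(v\mid Y,R_\kappa^{1/2}\xi+N)=0$. The second conditioning variable is equivalent to $u$ plus nondegenerate normal noise. Normal convolution is injective on finite signed measures, so (iii) follows.

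For (i), give the invariant experiment side strength $nt$. This amounts to appending $t^{1/2}\xi+N$ to $Y$, which preserves smoothness and replaces $J(R)$ by $J(t+R)-J(t)$. By Lemma A4(ii) and the law of large numbers, the log likelihood ratio of all observations, divided by $n$, converges in probability and in expectation to
$$\Gamma(t)=\tfrac12\operatorname{tr}t+\max_R\left\{\tfrac\kappa2\log\det(I+R/\kappa)-J(t+R)\right\}.$$
In particular, these experiments are regular.

Take a subsequence along which the overlap at $t=sI$ converges to $q(s)$ for all $s>0$. For $\Delta\succ0$, the gradient formula and monotonicity of overlaps show that the right derivative of $\Gamma(s\Delta)$ at zero is $\frac12\operatorname{tr}\{\Delta q(0+)\}$. By the envelope theorem it also equals the largest value of $\frac12\operatorname{tr}(\Delta q_R)$ over maximizers $R$, where $q_R=I-(I+R/\kappa)^{-1}$.

Thus $q_R\preceq q(0+)$ for every maximizer, and the choice $\Delta=I$ shows that equality holds for one of them. That maximizer is the largest, and

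$$q(0+)=q_\kappa:=I-(I+R_\kappa/\kappa)^{-1}.\tag{A5}$$

A smaller space $\mathcal C$ is more informative, so $q_\kappa$ and $R_\kappa$ increase with $\kappa$.

Lastly, $\max\Phi_\kappa$ is monotone in $\kappa$, hence differentiable almost everywhere. At such a point, $\partial_\kappa\Phi_\kappa(R)=\Psi(q_R)$ is the same for all maximizers. As $\Psi$ is strictly increasing, they all equal $R_\kappa$. $\square$

### A6. Proof of Theorem 2(ii)

We may assume $m=d-d_\kappa\ge1$. Adding observations only helps a test, so we may increase $\kappa$ slightly without changing the range of $R_\kappa$. Thus assume that $R_\kappa$ is the unique maximizer, and that $d_{\kappa'}=d_\kappa$ for some $\kappa'>\kappa$.

We show that the isotropic experiment for $\nu$ is contiguous to that for $\nu_U$, which implies (ii). It suffices to do so along some further subsequence of any given subsequence.

Rotate the indices so that the range of $R_\kappa$ consists of the first $d_\kappa$ coordinates, with projection $\Pi$. Write $B=(U,V)$ accordingly. In this section $u$ and $v$ denote the blocks of $\zeta$. Put $q=q_\kappa$, $C=I-q$ and $\alpha=1/(1-\kappa)$.

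*Step 1: saturation by a side observation of $U$ alone.* Pass to a subsequence along which the isotropic overlap at strength $spI$ converges to $q(s)$, and put $q_0=q(0+)$. By (A3), $q$ is the unique maximizer of $\alpha K-\Psi$. By Lemma A4(ii), the bound in Lemma A4(i) is attained at $t=0$.

Apply that bound with $t=s\Delta$, $\Delta\succ0$, and let $s\downarrow0$. This gives $\operatorname{tr}(\Delta q_0)\le\operatorname{tr}(\Delta q)$, so $q_0\preceq q$.

Next apply it with ratio $\alpha-\epsilon$. The last $\epsilon p$ observations must increase $E\log Z$ by at least $\epsilon p\{K(q)-o_\epsilon(1)\}-o(p)$. The expected increase due to one observation grows with the information already available. By Lemma A2(ii) it is therefore at most $K\{q(s)\}+o(1)$, for any continuity point $s$. Hence $K(q_0)\ge K(q)$. Since also $\Psi(q_0)\le\Psi(q)$, uniqueness gives $q_0=q$.

Now use (A2) with $\mathcal O$ the sample and $\mathcal T$ a side observation of strength $spI$, whose information is at most $spd/2$. Let $p\to\infty$ and then $s\downarrow0$. For every $\tau>0$, the trace of the overlap at strength $\tau p\Pi$ has lower limit at least $\operatorname{tr}q$. The same then holds for some sequence $\tau_p\to0$. Comparison with strength $spI$ shows that the experiment with $\Lambda=\tau_pp\Pi$ is saturated with limit $q$.

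Add two observations, so that all of Lemma A2 applies, and work in this experiment from now on. The side observation involves only $U$, so it can be supplied under $\nu_U$ too. Let $Z_U$ be the analogue of $Z$ for $\nu_U$. Contiguity follows if $Z/Z_U=O_P(1)$ under $\nu$.

Let $Z^\circ$ and $Z_U^\circ$ be the same averages taken over uniform frames orthogonal to $V$. We prove that

$$Z=O_P(Z^\circ),\qquad Z^\circ=O_P(Z_U^\circ),\qquad Z_U^\circ=O_P(Z_U).\tag{A6}$$

*Step 2: resampling $v$ hardly changes posterior means.* Draw $v_i'$ independently from the law of $v$ given $(y_i,u_i)$. Form $\mathcal O'$ by replacing $z_i$ with $z_i+V(v_i'-v_i)$. Then $(B,\mathcal O')$ has the law of $(B,\mathcal O)$. Use primes for quantities computed from $\mathcal O'$, and let $W'$ be a draw from its posterior.

The information $\mathcal I(W';B\mid\mathcal O)$ is at most the expected divergence of the new posterior from the old one. Since $E\log Z=E\log Z'$, this equals $E\{H'(W')-H(W')\}$. By Lemma A1, $W'^{\mathsf T}V=o_P(1)$, so the mean value theorem and (4) show that it is $o(p)$. Lemma A1(i) gives
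$$E|\hat B-\hat B'|^2=2E\operatorname{tr}\{(B-\hat B)^{\mathsf T}W'\}\to0 .$$

Consequently the matrices of Lemma A2(iii) satisfy $M-M'=o_P(1)$ and $M'^{\mathsf T}V=o_P(1)$. Given $B$, they are independent of observation $1$, so $\omega_1-\omega_1'=o_P(1)$. The function $\bar g(y,\cdot)$ is continuous on the range of $q$, being a ratio of normal convolutions. Hence $\psi_i:=\langle g_i\rangle'$ satisfies

$$E|\psi_i-\langle g_i\rangle|^l\to0\quad\text{for every }l.\tag{A7}$$

Let $\mathcal G$ be generated by $B$, $D$ and all the $y_i$, $v_i'$ and $(I-VV^{\mathsf T})z_i$. The $\psi_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the $v_i$ are independent, and have mean zero by Lemma 1(iii). Therefore $\sum_i\psi_iv_i^{\mathsf T}=O_P(p^{1/2})$.

*Step 3: a strict inequality.* Let $S=C^{-1/2}\Sigma_{R_\kappa}C^{-1/2}$, with lower right $m\times m$ block $S_v$. By (5), $ES=I$ and $E\operatorname{tr}\{(\Delta S)^2\}\le|\Delta|^2/\kappa$ for $\Delta\succeq0$.

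By Lemma 1(iii), $S_v=\kappa^{-1}E(vv^{\mathsf T}\mid Y,\omega)$. Since $R_\kappa\preceq R_{\kappa'}$, it is a conditional expectation of its analogue at $\kappa'$. Jensen's inequality and (5) at $\kappa'$ give $E\operatorname{tr}\{(\Delta S_v)^2\}\le|\Delta|^2/\kappa'$.

Let a $d\times m$ matrix $b$ have singular value decomposition $O_1\Delta O_2^{\mathsf T}$. Then $\operatorname{tr}(b^{\mathsf T}SbS_v)$ is the inner product of $\Delta^{1/2}O_1^{\mathsf T}SO_1\Delta^{1/2}$ and $\Delta^{1/2}O_2^{\mathsf T}S_vO_2\Delta^{1/2}$. The Cauchy–Schwarz inequality yields

$$\kappa E\operatorname{tr}(b^{\mathsf T}SbS_v)\le(\kappa/\kappa')^{1/2}|b|^2.\tag{A8}$$

*Step 4: the first bound in (A6).* For a frame $W$, write
$$a=W^{\mathsf T}V,\qquad W=Va^{\mathsf T}+\tilde W(I-aa^{\mathsf T})^{1/2}.$$
Under the uniform law, $\tilde W$ is a uniform frame orthogonal to $V$, independent of $a$. The density of $a$ is proportional to $\det(I-aa^{\mathsf T})^{(p-d-m-1)/2}$, and so is $O(p^{dm/2}e^{-p|a|^2/2})$.

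Define
$$x_i=\{g(y_i,\tilde W^{\mathsf T}z_i)-\psi_i\}^{\mathsf T}av_i,\qquad\mathcal M(a,\tilde W)=\exp\sum_i\left(x_i-\tfrac12\sigma_i^2-\tfrac16|x_i|^3\right),$$
where $\sigma_i^2=E(x_i^2\mid\mathcal G)$ with $(a,\tilde W)$ held fixed. Since $\exp(x-|x|^3/6)\le1+x+x^2/2$ for all real $x$,

$$E\{\mathcal M(a,\tilde W)\mid\mathcal G\}\le1 .\tag{A9}$$

Now let $W$ be a posterior draw, so that $a=o_P(1)$. Taylor's theorem and (4) give
$$H(W)-H(\tilde W)=\sum_ix_i+\frac12\sum_i\left(v_i^{\mathsf T}a^{\mathsf T}\nabla^2\ell_i\,av_i-g_i^{\mathsf T}aa^{\mathsf T}W^{\mathsf T}z_i\right)+\rho,$$
where $\rho$ denotes any remainder of the form $o_P(p)|a|^2+O_P(p^{1/2})|a|$. Here it has three sources.

- The cubic terms, including those from evaluating the quadratic terms at $W$ instead of $\tilde W$, are $O_P(p)|a|^3$.
- The term $\sum_i\psi_i^{\mathsf T}av_i$ is $O_P(p^{1/2})|a|$ by Step 2.
- The side observation contributes $(\tau_pp)^{1/2}\{O_P(1)|a|+O_P(p^{1/2})|a|^2\}$, because $D^{\mathsf T}V$ is standard normal.

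By (A7) and Lemma A2(iv),
$$\sum_i(\sigma_i^2+v_i^{\mathsf T}a^{\mathsf T}\nabla^2\ell_i\,av_i)=n\kappa E\operatorname{tr}(a^{\mathsf T}QaS_v)+\rho,$$
where $a$ is held fixed in the expectation and $Q=\operatorname{var}(g\mid Y,\omega)+E(\nabla^2\ell\mid Y,\omega)$.

Given $(Y,\omega)$, the law of $\zeta$ is $N(\omega,C)$ tilted by $f$. Integration by parts gives $\operatorname{var}(\zeta\mid Y,\omega)=C+CQC$, so $Q=C^{-1/2}(\kappa S-I)C^{-1/2}$. Integration by parts under $\nu_\perp$ gives $E(\zeta g^{\mathsf T})=E(\zeta\zeta^{\mathsf T})-I=-(1-\kappa)I$. With $b=C^{-1/2}a$, we conclude that
$$H(W)-H(\tilde W)=\log\mathcal M+\frac p2|a|^2+\frac{n\kappa}2\{\kappa E\operatorname{tr}(b^{\mathsf T}SbS_v)-|b|^2\}+\rho .$$

By (A8), there is $c>0$ with the following property. For each $\epsilon>0$ there is $c_\epsilon$ such that, for large $p$,
$$H(W)-H(\tilde W)\le\log\mathcal M+\tfrac12p|a|^2-cp|a|^2+c_\epsilon p^{1/2}|a|$$
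with probability at least $1-\epsilon$. Hence, with probability at least $1-2\epsilon$, the frames satisfying this inequality carry at least half the posterior mass. Truncating to a set of large posterior mass in this way follows Mossel et al. (2024). On that event,
$$\frac Z{Z^\circ}\le O(p^{dm/2})\int e^{-cp|a|^2+c_\epsilon p^{1/2}|a|}\int\mathcal M(a,\tilde W)\,\frac{e^{H(\tilde W)}}{Z^\circ}\,d\tilde W\,da .$$
The probability density $e^{H(\tilde W)}/Z^\circ$ is $\mathcal G$-measurable. By (A9) the right side has bounded expectation, so $Z=O_P(Z^\circ)$.

*Step 5: the remaining bounds.* Given $V$, the observations projected onto the orthogonal complement of $V$ follow exactly the isotropic experiment for $\nu_U$ in dimension $p-m$. In that experiment, $Z^\circ/Z_U^\circ$ is the likelihood ratio of $\nu$ to $\nu_U$. It has mean one, which gives the second bound.

The third is trivial if $d_\kappa=0$. Otherwise, decompose a $d_\kappa$-frame into $(a,\tilde W)$ as above. Then $Z_U/Z_U^\circ$ is the average of $\exp\{H_U(W)-H_U(\tilde W)\}$, with $a$ drawn from its prior and $\tilde W$ from the posterior of the projected experiment. That posterior is correctly specified, so $(y_i,\tilde W^{\mathsf T}z_i)$ has the law of $(Y,u)$.

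By Jensen's inequality, the log density $\ell_U$ satisfies
$$\ell_U(y,u+\delta)-\ell_U(y,u)\ge E\{\ell(y,u+\delta,v)-\ell(y,u,v)\mid y,u\}.$$
Expanding the right side with (4), we find that $H_U(W)-H_U(\tilde W)$ is at least a linear function of $a$, minus $|a|^2$ times a nonnegative variable of mean $O(p)$.

Restrict to $|a|\le p^{-1/2}$, which has prior probability bounded away from zero, and apply Jensen's inequality again. The linear term averages to zero, so $Z_U/Z_U^\circ\ge\exp\{-O_P(1)\}$. This proves (A6). $\square$

### A7. Proof of Theorem 2(i) and (iii)

The law of $\hat d$ does not depend on $A$. Corollary 1 for $\nu_U$, together with part (ii), gives $\operatorname{pr}(\hat d>d_\kappa)\to0$. To finish (i), we show that for each $1\le k\le d_\kappa$ there is $c'>0$ with

$$\operatorname{pr}(E_k\ge e^{c'n})\to1.\tag{A10}$$

Choose $\kappa_0<\kappa$ so close to $\kappa$ that $d_{\kappa_0}=d_\kappa$ and that $r=\lfloor(\kappa-\kappa_0)n\rfloor\le\min(p,n-p)$ for large $n$. Then $(y,\mathcal C^*)$ is the invariant experiment at $\kappa_0$. Rotate the indices so that the leading $k\times k$ block of $q_{\kappa_0}$ is at least $2cI$, with $c>0$. Let $\mathcal S$ be the set of matrices whose first $k$ columns span a space with $\cos\theta\ge c$.

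Given $\delta>0$, choose $\varphi=\varphi_j$ with
$$E_\nu\left|\varphi-\log\frac{d\nu}{d\nu_\perp}\right|\le\delta,\qquad E_{\nu_\perp}e^\varphi\le1+\delta .$$
To find it, truncate the log density and approximate the result in $L^1(\nu+\nu_\perp)$ by uniformly bounded step functions.

It suffices to work along a subsequence as in §A5. Add a side observation of strength $nsI$, at a continuity point $s<1$. By (A5) and Lemma A1, a posterior draw $\Xi'$ has $\Xi^{\mathsf T}\Xi'/n\to q(s)\succeq q_{\kappa_0}$. Its rows, paired with the responses, form a sample from $\nu$. So with high probability, at least half the posterior mass lies on matrices in $\mathcal S$ satisfying
$$|\Xi'|^2\le2dn,\qquad\sum_i\left|\varphi-\log\frac{d\nu}{d\nu_\perp}\right|(y_i,\xi_i')\le2\delta n .$$

On this set, with high probability, the side observation multiplies the posterior density by at most $\exp(c_ds^{1/2}n)$, where $c_d$ depends only on $d$. Indeed, the Cauchy–Schwarz inequality bounds its log likelihood above, and Jensen's inequality bounds the normalizing constant below. Hence, with high probability,
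$$\int_{\mathcal S}e^{\sum_i\varphi(y_i,\xi_i')}\,d\pi_{\mathcal C^*}\ge\tfrac12e^{-(2\delta+c_ds^{1/2})n}L .$$
The unrestricted integral divided by $L$ has mean at most $(1+\delta)^n$, so it is at most $e^{2\delta n}$ with high probability. Thus, with high probability, the draw in §3 for this $r$ and $j$ falls in $\mathcal S$ with conditional probability at least $\frac12\exp\{-(4\delta+c_ds^{1/2})n\}$.

Condition that draw on $\mathcal S$. The result depends only on $(y,\Xi,\mathcal C^*)$ and independent randomness, so by §A1 it has $P_k\le2e^{-rc^4/128}$ with high probability. With high probability, the last two events together have conditional probability at least $1/2$ given $(y,\Xi,\mathcal C)$. The pair $(r,j)$ is drawn with probability at least $2^{-j}/n$. Therefore, with high probability,
$$\log E_k\ge rc^4/256-(4\delta+c_ds^{1/2})n-O(\log n).$$
Taking $\delta$ and $s$ small proves (A10) with $c'=(\kappa-\kappa_0)c^4/512$, and hence (i).

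For (iii), take $k=d_\kappa$. Draw one replication from its conditional distribution reweighted by the integrand in (3). By Theorem 1(i), replications with $\cos\theta\le\epsilon$ contribute at most $(1-\epsilon^2)^{-n/4}$ to the expectation of $E_k$. For small $\epsilon$, (A10) shows that their reweighted probability tends to zero. Projecting $\mathcal F$ onto $\mathcal C$ does not increase $\theta$, because $\operatorname{span}\Xi\subset\mathcal C$. This gives the required method.

Conversely, suppose that a method with $k=d_\kappa+1$ has $\cos\theta\ge c$ with probability bounded away from zero along a subsequence. Take $r=\lfloor p^{1/2}\rfloor$, and apply the method to data with $p-r$ predictors augmented by $r$ more. By Theorem 1, the invariant test that rejects when $P_k<1/n$ has vanishing size under $\nu_U$ and nonvanishing power under $\nu$. This contradicts (ii). $\square$

## REFERENCES

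AIZENMAN, M., SIMS, R. & STARR, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B* **68**, 214403.

AUBIN, B., MAILLARD, A., BARBIER, J., KRZAKALA, F., MACRIS, N. & ZDEBOROVÁ, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. *Advances in Neural Information Processing Systems* **31**.

BARBIER, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Information and Inference* **10**, 597–623.

BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. & ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* **116**, 5451–5460.

BURA, E. & YANG, J. (2011). Dimension estimation in sufficient dimension reduction: a unifying approach. *Journal of Multivariate Analysis* **102**, 130–142.

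EL ALAOUI, A., KRZAKALA, F. & JORDAN, M. (2020). Fundamental limits of detection in the spiked Wigner model. *The Annals of Statistics* **48**, 863–885.

GUERRA, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics* **233**, 1–12.

GUO, D., SHAMAI, S. & VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* **51**, 1261–1282.

KRZAKALA, F., MERGNY, P. & PICCOLO, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

LATOURELLE-VIGEANT, H. & MISIAKIEWICZ, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

LELARGE, M. & MIOLANE, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields* **173**, 859–929.

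LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association* **86**, 316–342.

LIN, Q., ZHAO, Z. & LIU, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *The Annals of Statistics* **46**, 580–610.

LUO, W. & LI, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. *Biometrika* **103**, 875–887.

LUO, W. & LI, B. (2021). On order determination by predictor augmentation. *Biometrika* **108**, 557–574.

MAILLARD, A., LOUREIRO, B., KRZAKALA, F. & ZDEBOROVÁ, L. (2020). Phase retrieval in high dimensions: statistical and computational phase transitions. *Advances in Neural Information Processing Systems* **33**.

MONDELLI, M. & MONTANARI, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics* **19**, 703–773.

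MOSSEL, E., SLY, A. & SOHN, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

NORDHAUSEN, K., OJA, H. & TYLER, D. E. (2022). Asymptotic and bootstrap tests for subspace dimension. *Journal of Multivariate Analysis* **188**, 104830.

ONATSKI, A., MOREIRA, M. J. & HALLIN, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *The Annals of Statistics* **41**, 1204–1231.

PAYARÓ, M. & PALOMAR, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory* **55**, 3613–3628.

RADOJIČIĆ, U. & VIRTA, J. (2025). Dimension estimation in PCA model using high-dimensional data augmentation. arXiv:2502.04220.

REEVES, G. & PFISTER, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* **65**, 2252–2283.

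REN, Z. & BARBER, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *Journal of the Royal Statistical Society: Series B* **86**, 122–154.

SKEJA, A., GUTIÉRREZ ESPINOZA, D., SKERMAN, F. & WEIN, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

TROIANI, E., DANDI, Y., DEFILIPPIS, L., ZDEBOROVÁ, L., LOUREIRO, B. & KRZAKALA, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

VOVK, V. & WANG, R. (2021). E-values: calibration, combination and applications. *The Annals of Statistics* **49**, 1736–1754.

ZHU, L., MIAO, B. & PENG, H. (2006). On sliced inverse regression with high-dimensional covariates. *Journal of the American Statistical Association* **101**, 630–642.
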